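# Minimax-optimal identification of nonlinear port-Hamiltonian systems by linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a nonlinear port-Hamiltonian model is a nonconvex problem when its Hamiltonian and structure maps are all unknown. We show that such systems can nevertheless be identified by linear programming, under a detectability condition of the kind used for damping injection. From any unstructured estimate with uniform error $\varepsilon$, our algorithm computes an exactly port-Hamiltonian, globally passive model with uniform error $O(\varepsilon)$. In each fixed dimension, it attains the minimax rate of nonparametric regression in polynomial time. The Hamiltonian may be nonconvex, the dissipation may vanish, and the equilibria need not be known. We also show that detectability cannot be omitted: without it, port-Hamiltonian identification at any polynomial rate is NP-hard, already with three states. Finally, we determine when the Hamiltonian itself can be recovered.

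## I. Introduction

A port-Hamiltonian model describes a physical system by the energy it stores and by how that energy is routed and lost [1]. This makes it a natural basis for control design, and one would like to obtain such models from data. A basic question is whether insisting on this structure costs anything, in accuracy or in computation, compared with unstructured regression.

For linear systems, an established approach is to identify an unstructured model and then search for a nearby port-Hamiltonian one [2], [3]. For nonlinear systems, Shali and van Waarde [4] model all the unknown maps with kernels, prove a representer theorem, and compute stationary points of the resulting nonconvex problem. They give no error bound. In their example, the port-Hamiltonian model is much less accurate than an unstructured one until the interconnection and input maps are supplied. Gaussian process and neural network methods [5], [6] also fit the unknown structure by nonconvex optimization. Convex formulations exist in special cases. Hu, Ortega and Yin [7] obtain convergence rates for Hamiltonian systems with a known symplectic structure. Vanelli, Monshizadeh and Hendrickx [8] give a semidefinite test for consistency of noise-free data with constant, full-rank structure matrices and a known input matrix.

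A related line of work enforces stability or dissipativity by correcting an unstructured model, either after training [9], [10] or during it [11], [12]. The difficulty is to guarantee that the correction is small. The energy balance is linear in the Hamiltonian $H$, so an approximate solution is easy to compute. However, removing a violation of size $\varepsilon$ changes the vector field by $\varepsilon/\|\partial H\|$, and every critical point of $H$ becomes an equilibrium. Keeping the gradient away from zero is a nonconvex requirement. Even for a known passive system, Karsai et al. [13] leave open how to choose a storage function that admits a port-Hamiltonian representation.

This paper has two main results. First, for detectable systems, the nonconvex requirement can be replaced by linear inequalities at the cost of a constant factor in the error (Theorem 4). This gives a minimax-optimal estimator that runs in polynomial time (Theorem 5). We know of no earlier method with these guarantees when all the maps are unknown. Second, without detectability, it is NP-hard to distinguish port-Hamiltonian systems from systems that are far from all of them (Theorem 7). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method then attains any polynomial rate (Corollary 10). These results also address the question of [13]: choosing the storage function is NP-hard in general, while for detectable systems a linear program does it up to an arbitrarily small perturbation (Theorem 6).

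Several ingredients are classical. The formula that recovers structure matrices from a vector field and a gradient goes back at least to [14], and the underlying projection is used in [11], [12]. Lyapunov functions are computed by linear programming in [15]. Making a weak Lyapunov function strict by adding an auxiliary function is treated in [16]. The unstructured minimax rate is due to Stone [17].

Sections II and III fix the notation and state the problem. Section IV introduces the linear program, and Section V analyzes the resulting algorithm. Section VI proves the hardness result. Section VII revisits the example of [4], and Section VIII concludes. Supporting proofs are collected in the appendix.

## II. Notation and preliminaries

The largest absolute entry of a vector or matrix is denoted by $|\cdot|$, and Lipschitz constants refer to this norm. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\partial H$ for the gradient of $H$, and $t_+=\max(t,0)$. The region of interest is $X=[0,1]^n$. The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the dimensions $n,m$ and the class parameters $L,s$ introduced below.

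For a mesh size $\delta$ with $1/\delta\in\mathbb N$, let
$$Z=X\cap\delta\mathbb Z^n,\qquad Z^+=[-\delta,1+\delta]^n\cap\delta\mathbb Z^n .$$
Let $B$ be the centered cubic B-spline, which is supported on $[-2,2]$. We model Hamiltonians by the kernel expansions
$$H_c=\sum_{z\in Z^+}c_z\,\mathfrak h(\cdot,z),\qquad \mathfrak h(x,z)=\prod_{i=1}^nB\Big(\frac{x_i-z_i}{\delta}\Big).$$
Each $H_c$ is a compactly supported $C^2$ function on $\mathbb R^n$. We write $(\Delta_ic)_z=c_{z+\delta e_i}-c_z$ wherever this is defined.

## III. Problem formulation

A *system* $\Sigma=(f,G,h)$ has dynamics
$$\dot x=f(x)+G(x)u,\qquad y=h(x),$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. It is *port-Hamiltonian* if, on a neighborhood of $X$,
$$f=(J-R)\,\partial H,\qquad h=G^\top\partial H, \tag{1}$$
where $H$ is $C^1$ and the maps $J=-J^\top$, $R=R^\top\ge0$ and $G$ are continuous. A *storage function* is a Lipschitz function $S:X\to\mathbb R$ with $f^\top\partial S\le0$ and $G^\top\partial S=h$ almost everywhere. Every Hamiltonian is a storage function.

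We measure errors by
$$d(\Sigma,\Sigma')=\sup_X\,\max\big(|f-f'|,\,|G-G'|,\,|h-h'|\big).$$
If $\Sigma$ is Lipschitz, Grönwall's inequality converts this into a bound on finite-time trajectory errors in $X$. Given data from an unknown system $\Sigma$, we seek a port-Hamiltonian $\hat\Sigma$ with $d(\hat\Sigma,\Sigma)$ small.

**Definition 1.** The class $\mathcal D(L)$ of *detectable* systems consists of those for which $f,G,h$ are bounded by $L$ and $L$-Lipschitz on $X$, and some $L$-Lipschitz function $W$ satisfies
$$f^\top\partial W\le-|f|+L|h|\quad\text{almost everywhere on }X. \tag{2}$$
The class $\mathcal P(L)$ consists of the port-Hamiltonian systems in $\mathcal D(L)$ for which $\partial H$ is $L$-Lipschitz and
$$|\partial H|\le L(|f|+|h|)\quad\text{on }X. \tag{3}$$

Condition (2) says that the unforced state cannot travel a long way without producing output. It is a variant of the Lyapunov characterization of detectability in [18]. The function $W$ is used only in the analysis. Both conditions follow from familiar hypotheses, as we prove in Appendix B.

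**Proposition 1.** *Let $\Sigma$ be port-Hamiltonian, with $J,R,G$ of class $C^1$ and $H$ of class $C^2$. Suppose that:*

- *A1) every solution $x:\mathbb R\to X$ with $u=0$, $y=0$ and $H(x(t))$ constant is an equilibrium;*
- *A2) at every $e\in X$ with $f(e)=0$ and $h(e)=0$, the linearization has no unobservable eigenvalue on the imaginary axis, and zero is not an uncontrollable eigenvalue.*

*Then $\Sigma\in\mathcal P(L)$ for some $L$.*

Condition A1 is the LaSalle condition behind stabilization by damping injection [1], [19]. Condition A2 holds if each of these linearizations is minimal or hyperbolic. Lossless systems and Hamiltonians with several wells and saddles are allowed.

## IV. Linear programming formulation

Suppose that some unstructured method has estimated $f,G,h$ at the points of $Z$ with error at most $\varepsilon$. Let $\bar\Sigma=(\bar f,\bar G,\bar h)$ be the piecewise multilinear interpolant of these values, extended to $\mathbb R^n$ through the nearest-point projection onto $X$. For $\Sigma\in\mathcal D(L)$, we have
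$$d(\bar\Sigma,\Sigma)\le\varepsilon+L\delta. \tag{4}$$

Given $\kappa\ge1$ and $\eta\in(0,1]$, consider the problem of finding $c$ such that, for all $z\in Z$ and all $i,j$,
$$|\bar G(z)^\top\partial H_c(z)-\bar h(z)|\le\kappa\eta, \tag{5a}$$
$$\bar f(z)^\top\partial H_c(z)\le\eta\big(\kappa|\bar h(z)|-2|\bar f(z)|+\kappa\eta\big), \tag{5b}$$
$$|\partial H_c(z)|\le\kappa, \tag{5c}$$
$$|\Delta_i\Delta_jc|\le\eta\delta/n^2. \tag{5d}$$
This is a sparse linear program with $O(\delta^{-n})$ variables and constraints.

The essential constraint is (5b). Where the output is large, it tolerates a small gain of energy. This is cheap to correct, because (5a) makes the gradient large there. Where the output is small and the state moves, it demands a strict loss of energy, so the gradient cannot vanish.

From a solution $c$, we build a model as follows. Put $\hat H=H_c$, $p=\partial\hat H$ and $\rho=\eta/(2\sqrt n)$, and define
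$$\hat J=\frac{\bar fp^\top-p\bar f^\top}{\max(\|p\|^2,\rho^2)},\qquad \hat R=\frac{(-\bar f^\top p)_+}{\max(\|p\|^2,\rho^2)}\,I,\qquad \hat G=\bar G. \tag{6}$$
These maps are Lipschitz on $\mathbb R^n$, with $\hat J$ skew-symmetric and $\hat R\ge0$. Through (1), they define a port-Hamiltonian system $\hat\Sigma=(\hat f,\hat G,\hat h)$. It is passive on all of $\mathbb R^n$ because $\hat H$ is bounded.

We first show that every solution gives an accurate model. This needs no assumption on the true system.

**Lemma 2.** *If $|\bar G|\le M$ and $c$ satisfies (5), then $d(\hat\Sigma,\bar\Sigma)\le C\kappa^2\eta$, where $C$ depends only on $n$ and $M$.*

*Proof.* Fix $x\in X$, and write $p=\partial\hat H(x)$ and $a=\bar f(x)$. Let $z$ be any vertex of a grid cell containing $x$. By (5d) and Lemma A.2, the second derivatives of $\hat H$ on $X$ are bounded by $\eta/(n^2\delta)$. Hence $\|p-\partial\hat H(z)\|_1\le\eta$, and (5a) gives
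$$|\bar G(z)^\top p-\bar h(z)|\le(\kappa+M)\eta. \tag{7}$$
In particular, $|\bar h(z)|\le M\|p\|_1+(\kappa+M)\eta$. It then follows from (5b) that
$$\bar f(z)^\top p+\eta|\bar f(z)|\le\kappa\eta\big(|\bar h(z)|+\eta\big)\le C\kappa\eta\big(\|p\|+\kappa\eta\big). \tag{8}$$
The left-hand sides of (7) and (8) are convex in $(\bar f(z),\bar G(z),\bar h(z))$. Averaging over the vertices with the interpolation weights therefore yields $|\hat h(x)-\bar h(x)|\le(\kappa+M)\eta$ and
$$a^\top p+\eta|a|\le C\kappa\eta\big(\|p\|+\kappa\eta\big). \tag{9}$$

It remains to compare $a$ with
$$\hat f(x)=\frac{\|p\|^2a-(a^\top p)_+\,p}{\max(\|p\|^2,\rho^2)}.$$
If $\|p\|\ge\rho$, then (9) gives
$$\|\hat f(x)-a\|=\frac{(a^\top p)_+}{\|p\|}\le C\kappa\eta\,(1+2\sqrt n\,\kappa).$$
If $\|p\|<\rho$, then $|a^\top p|\le\eta|a|/2$, so (9) gives $|a|\le C\kappa^2\eta$. Since $\|\hat f(x)\|\le2\|a\|$, the bound holds in this case too. ∎

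Next, we show that detectability turns any approximate storage function into a solution of (5).

**Lemma 3.** *Let $\Sigma\in\mathcal D(L)$ and $\varepsilon\le\eta\le1$. Let $S$ have a $\Lambda$-Lipschitz gradient with $|\partial S|\le M$ on $X$, and suppose that, on $Z$,*
$$|\bar G^\top\partial S-\bar h|\le\eta,\qquad \bar f^\top\partial S\le\eta\big(|\bar f|+|\bar h|+\eta\big). \tag{10}$$
*There is a constant $C_0=C_0(n,m,L,M)$ such that, if $\kappa\ge C_0$ and $C_0(1+\Lambda)\delta\le\eta$, then (5) has a solution with $|\partial H_c-\partial S|\le C_0\eta$ on $X$.*

*Proof.* In this proof, $C$ may also depend on $M$. Let $W$ satisfy (2), and let $W_\eta$ be its smoothing from Lemma A.1. The gradient $\partial W_\eta$ is bounded by $L$ and $(C/\eta)$-Lipschitz. Since $\varepsilon\le\eta$, that lemma also gives
$$\bar f^\top\partial W_\eta\le-|\bar f|+L|\bar h|+C\eta\quad\text{on }Z.$$

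Set $V=S+4\eta W_\eta$. Both the size and the Lipschitz constant of $\partial V$ are at most $C(1+\Lambda)$. For large $C_0$, Lemma A.2 therefore provides $c$ that satisfies (5d) and $\|\partial H_c-\partial V\|_1\le\eta$ on $X$. Consequently $|\partial H_c-\partial S|\le C\eta$, which gives (5a) and (5c). Finally, on $Z$,
$$\begin{aligned}\bar f^\top\partial H_c&\le\bar f^\top\partial S+4\eta\,\bar f^\top\partial W_\eta+\eta|\bar f|\\&\le\eta\big((1+4L)|\bar h|-2|\bar f|+C\eta\big).\end{aligned}$$
This implies (5b) when $C_0$ is large. ∎

## V. Identification algorithm

### A. Error bound

The constants in Lemma 3 need not be known, since a doubling search suffices.

**Algorithm 1.**

1. Choose $\delta$ of the order of the expected estimation error, and compute an unstructured estimate on $Z$.
2. For $\kappa=1,2,4,\dots$ with $\kappa\le1/\delta$, solve (5) with $\eta=\kappa\delta$.
3. At the first feasible $\kappa$, return the model (6). If there is none, return the zero system.

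**Theorem 4.** *There is a constant $C$ with the following property. If $\Sigma\in\mathcal P(L)$, $\delta\le1/C$ and $\varepsilon\le L\delta$, then Algorithm 1 stops with $\kappa\le C$ and returns a passive port-Hamiltonian system with*
$$d(\hat\Sigma,\Sigma)\le C\delta .$$

*Proof.* We apply Lemma 3 with $S=H$. By (3), we can take $M=2L^2$ and $\Lambda=L$. On $Z$, we have $|\bar G^\top\partial H-\bar h|\le C\varepsilon$. Moreover, $f^\top\partial H\le0$ and (3) give
$$\bar f^\top\partial H\le\varepsilon\|\partial H\|_1\le nL\varepsilon\big(|\bar f|+|\bar h|+2\varepsilon\big).$$
Thus all hypotheses of Lemma 3 hold with $\eta=\kappa\delta$ whenever $C_1\le\kappa\le1/\delta$, for a constant $C_1\ge1$. If $\delta\le1/(2C_1)$, the algorithm stops with $\kappa\le2C_1$. Since $|\bar G|\le2L$, Lemma 2 and (4) yield $d(\hat\Sigma,\Sigma)\le C\kappa^3\delta+2L\delta$. ∎

### B. Statistical optimality

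Theorem 4 applies to any experiment and any regression method with a uniform error bound. To discuss optimality, we consider $N$ independent samples
$$\big(x_i,\ u_i,\ f(x_i)+G(x_i)u_i+w_i,\ h(x_i)+w_i'\big). \tag{11}$$
Here $x_i$ is uniform on $X$, $u_i$ is uniform on $[-1,1]^m$, and $w_i,w_i'$ are standard Gaussian, all independent. For $s\in\mathbb N$, let $\mathcal P_s(L)$ consist of the systems in $\mathcal P(L)$ for which $f,G,h$ are $C^s$, with derivatives up to order $s$ bounded by $L$ on $X$. Put
$$r_N=\Big(\frac{\log N}{N}\Big)^{s/(2s+n)}.$$

**Theorem 5.** *Fix $n,m,s$ and $L\ge2$. The following hold for all sufficiently large $N$.*

1. *With $1/\delta=\lceil1/r_N\rceil$ and the estimate of Lemma A.3, Algorithm 1 runs in time polynomial in $N$. For every $\Sigma\in\mathcal P_s(L)$, it achieves $d(\hat\Sigma,\Sigma)\le Cr_N$ with probability at least $1-1/N$.*
2. *For every estimator, structured or not, there is $\Sigma\in\mathcal P_s(L)$ on which its error is at least $r_N/C$ with probability at least $1/2$.*

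*Proof.* Round the estimate on $Z$ to multiples of $\delta$. By Lemma A.3, its error is at most $C\delta$ with the stated probability. The classes grow with $L$, so Theorem 4 applies after enlarging $L$. The algorithm solves $O(\log N)$ rational linear programs with $O(N^{n/2})$ variables and constraints. This proves the first statement.

For the second, we embed the usual lower bound for regression. Divide $X$ into cubes of side $\tau$, where $1/\tau=\lceil(N/\log N)^{1/(2s+n)}\rceil$. In each cube, place a rescaled copy $\psi$ of a fixed nonnegative smooth bump, with height $\gamma\tau^s$. Take $J=0$, $G=0$, $R=(1+\psi)I$ and $H(x)=W(x)=e_1^\top x$. For a small constant $\gamma$, this defines $\tau^{-n}$ systems in $\mathcal P_s(L)$ at mutual distance $\gamma\tau^s$. The Kullback–Leibler divergences between their data distributions are at most
$$CN\gamma^2\tau^{2s+n}\le C\gamma^2\log(\tau^{-n}).$$
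For small $\gamma$, Fano's inequality [20, Ch. 2] shows that any estimator has error at least $\gamma\tau^s/2$, with probability at least $1/2$, on one of them. ∎

### C. Recovery of the Hamiltonian

The next result shows that the possible limits of identified Hamiltonians are the storage functions. It also covers passive systems that are not port-Hamiltonian.

**Theorem 6.** *The following statements hold.*

1. *Let $\Sigma\in\mathcal P(L)$, and let $\hat H_k$ be obtained as in Theorem 4 with $\delta_k\to0$. A subsequence of $\hat H_k-\hat H_k(0)$ converges in $C^1(X)$ to a storage function. If the storage function is unique up to a constant, then $\partial\hat H_k\to\partial H$ uniformly on $X$.*
2. *Let $\Sigma\in\mathcal D(L)$ have an $L$-Lipschitz storage function $S$, and let $0<\varepsilon\le1/C$. Then (5) is feasible for suitable $\kappa,\eta,\delta$ of orders $1,\varepsilon^{1/2},\varepsilon^{3/2}$. Every solution satisfies $d(\hat\Sigma,\Sigma)\le C\sqrt\varepsilon$. For some solution, $\hat H-S$ is within $C\sqrt\varepsilon$ of a constant on $X$.*

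*Proof.* In the first case, (5c), (5d) and $\eta/\delta=\kappa\le C$ bound the first and second derivatives of $\hat H_k$ on $X$. The Arzelà–Ascoli theorem gives a convergent subsequence, and the relations $\hat f_k^\top\partial\hat H_k\le0$ and $\hat G_k^\top\partial\hat H_k=\hat h_k$ pass to the limit. The same argument applies to every subsequence, which proves the last claim.

In the second case, let $S_\varepsilon$ be the smoothing from Lemma A.1. Apply that lemma to $f$ and to the columns of $\pm G$. For some constant $C_2\ge1$, we obtain
$$\bar f^\top\partial S_\varepsilon\le C_2\varepsilon,\qquad|\bar G^\top\partial S_\varepsilon-\bar h|\le C_2\varepsilon\quad\text{on }Z.$$
Thus $S_\varepsilon$ satisfies (10) with $\eta=\sqrt{C_2\varepsilon}$, $M=L$ and $\Lambda=C/\varepsilon$. The claims follow from Lemmas 2 and 3, the bound (4), and $|S_\varepsilon-S|\le L\varepsilon$. ∎

In particular, every detectable system with a storage function is a uniform limit of port-Hamiltonian systems, and their Hamiltonians can approach any prescribed storage function. Hence the Hamiltonian of a system in $\mathcal P(L)$ is determined, in the limit of vanishing error, exactly when the storage function is unique up to a constant.

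**Remark 1.** The data depend on $J$ and $R$ only through $(J-R)\partial H$, so $\hat J$ and $\hat R$ are not estimates of $J$ and $R$. In the setting of Theorem 4, we only guarantee $|\hat J|,|\hat R|\le C/\delta$, although $\hat f$ stays bounded. If the storage function is unique, they remain bounded on compact subsets of $X$ on which $\partial H\ne0$.

## VI. Hardness without detectability

Detectability is not needed for statistical reasons. If $\Sigma$ is port-Hamiltonian, then an almost nearest port-Hamiltonian system to $\bar\Sigma$ has error $O(d(\bar\Sigma,\Sigma))$ by the triangle inequality. We now show that computing such a system is intractable.

**Theorem 7.** *For every $k\in\mathbb N$ there is $\gamma>0$ with the following property. To each 3-CNF formula $\mathcal F$ of length $\ell\ge2$, one can associate a smooth system $\Sigma_{\mathcal F}$ with $n=m=3$, whose maps can be evaluated in polynomial time, such that:*

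1. *if $\mathcal F$ is satisfiable, then $\Sigma_{\mathcal F}$ is port-Hamiltonian, and all derivatives of $J,R,G,H$ of orders $0,\dots,k$ are bounded by one;*
2. *otherwise, $d(\Sigma_{\mathcal F},\Sigma')\ge\ell^{-\gamma}$ for every port-Hamiltonian $\Sigma'$.*

The construction rests on a cylinder of periodic orbits that produce no output. The Hamiltonian must either increase or decrease along the cylinder, and this choice encodes a disjunction.

### A. Construction

We first work in a cube of side $O(\ell)$ and rescale at the end. In this section, $x=(a,b,c)$ and $r=\sqrt{b^2+c^2}$.

For a set $A$, let $\chi_A$ be a smooth cutoff with values in $[0,1]$ that equals one within Euclidean distance $1/2$ of $A$ and vanishes beyond distance $1$. Define $\psi_A$ in the same way with distances $3$ and $4$. We use translates of finitely many explicit cutoffs. For a union $A$ of unit lattice edges $e$, we take $\chi_A=1-\prod_e(1-\chi_e)$, and likewise for $\psi_A$. All derivative bounds are then independent of $\mathcal F$.

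*Gates.* Let $K_q=\{|a|\le10,\ r\le q\}$. For $j\in\{-1,0,1\}$, let $t_j=(10j,12,0)$ be a *terminal*, and let $I_j$ be the segment from $(10j,5,0)$ to $t_j$. The middle terminal has sign $\sigma_0=-1$, and the outer terminals have signs $\sigma_{\pm1}=1$. A *min-gate* is the system
$$f=\chi_{K_2}\begin{bmatrix}0\\ b(1-r^2)-c\\ c(1-r^2)+b\end{bmatrix}+\sum_j\sigma_j\chi_{I_j}e_2,\qquad G=\chi_{K_5}\operatorname{diag}(0,1,1),\qquad h=0.$$
A *max-gate* is obtained by replacing $f$ with $-f$, which reverses the three signs. We place gates along the $a$-axis at intervals of $40$.

*Nets.* There is a ground net, one net for each literal, and one net for each clause. Each terminal $t$ is attached to a net and given a bias $\beta_t$. Outer terminals have bias zero. The gates are as follows.

| Occurrence | Type | Middle net | Middle bias | Outer nets |
|---|---|---|---|---|
| each variable $v$ | min | ground | $10$ | $v,\ \neg v$ |
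| each clause $w=l_1\vee l_2\vee l_3$ | max | $w$ | $-10$ | $l_1,\ l_2$ |
| each clause $w=l_1\vee l_2\vee l_3$ | max | ground | $90$ | $w,\ l_3$ |

Number the nets $\nu=1,2,\dots$. The set $T_\nu$ consists of a segment of the line $\{b=12+10\nu,\ c=10\}$ that runs past all the gates, together with the paths
$$(a,12,0)\to(a,12+10\nu,0)\to(a,12+10\nu,10)$$
from the terminals attached to $\nu$. These sets are connected and at least $10$ apart. With $\sigma_t$ denoting the sign of terminal $t$, put
$$H_0=\sum_t\psi_{\{t\}}\big(\beta_t-\sigma_t(b-12)\big).$$
The full system $\Sigma$ is the sum of the gates and the systems $(0,\ \chi_{T_\nu}I,\ \chi_{T_\nu}\partial H_0)$.

Given a real *level* $Y_\nu$ for each net, a terminal $t$ attached to $\nu$ has *value* $y_t=Y_\nu+\beta_t$. Within one gate, we denote these values by $y_{-1},y_0,y_1$.

### B. Analysis

**Lemma 8.** *If $\mathcal F$ is satisfiable, then $\Sigma$ is port-Hamiltonian with smooth $J,R,G,H$, whose derivatives of each order are bounded independently of $\mathcal F$.*

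*Proof.* Fix a satisfying assignment. Give level $100$ to true literals and level $0$ to false literals and the ground. For each clause, set $Y_w=\max(Y_{l_1},Y_{l_2})$. Then $\min(y_{-1},y_1)=y_0-10$ at every min-gate, and $\max(y_{-1},y_1)=y_0+10$ at every max-gate.

Choose a smooth function $\zeta(a)$ such that $\zeta'\ne0$ within distance $11$ of each gate center, and
$$\sigma_t(\zeta(a)-y_t)\ge2\quad\text{whenever }|a-a_t|\le1, \tag{12}$$
where $a_t$ is the first coordinate of $t$. At a min-gate, take $\zeta$ close to $y_0-7$ near the lower outer terminal, close to $y_0-3$ near the middle terminal, and sufficiently large near the third. Max-gates are symmetric. Only finitely many triples of values occur, so finitely many profiles suffice.

Let $\lambda(b)$ be smooth and nondecreasing, with $\lambda=0$ for $b\le10$ and $\lambda=1$ for $b\ge11$. Define
$$H=(1-\lambda(b))\,\zeta(a)+\lambda(b)\Big(H_0+\sum_\nu Y_\nu\psi_{T_\nu}\Big).$$
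On the support of each $\chi_{K_5}$, we have $H=\zeta(a)$. On the support of each $\chi_{T_\nu}$, we have $\partial H=\partial H_0$. Hence $G^\top\partial H=h$ everywhere.

On the support of each $\chi_{K_2}$, we have $f^\top\partial H=0$ and $\partial H\ne0$. Within distance one of the segment $I_j$ ending at $t$,
$$H=(1-\lambda)\zeta+\lambda\big(y_t-\sigma_t(b-12)\big).$$
There, $\partial_aH=(1-\lambda)\zeta'$, and (12) gives
$$\sigma_t\partial_bH=\lambda'\big(\sigma_t(y_t-\zeta)+12-b\big)-\lambda\le-\lambda .$$
Thus $f^\top\partial H\le0$ everywhere, and $p=\partial H$ does not vanish on the support of $f$. The maps
$$J=\frac{fp^\top-pf^\top}{\|p\|^2},\qquad R=\frac{-f^\top p}{\|p\|^2}\,I,$$
extended by zero, are smooth and satisfy (1). The derivative bounds are uniform because only finitely many local configurations occur. ∎

**Lemma 9.** *There is an absolute constant $C$ such that, if a port-Hamiltonian system is within $1/(C\ell)$ of $\Sigma$ on the cube, then $\mathcal F$ is satisfiable.*

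*Proof.* Let $\Sigma'=(f',G',h')$ have Hamiltonian $H'$ and be within $\varepsilon=1/(C\ell)$ of $\Sigma$. Within distance $1/2$ of $T_\nu$, we have $G=I$ and $h=\partial H_0$, so $\partial H'=\partial H_0+O(\varepsilon)$. Any two points of this region are joined in it by a path of length $O(\ell)$. Hence there are levels $Y_\nu$ such that $H'=Y_\nu+H_0+O(\ell\varepsilon)$ there. In particular,
$$H'=y_t+O(\ell\varepsilon)\quad\text{within distance }O(\varepsilon)\text{ of }t. \tag{13}$$
By adding a constant to $H'$, we may assume that the ground has level zero.

Consider a min-gate, centered at the origin. We construct a curve from $t_0$ to the vicinity of an outer terminal, along which $H'$ increases by at most $O(\varepsilon)$. Each piece exists by Peano's theorem.

1. Follow $\dot x=f'(x)$ for time $7$, reaching $(0,5,0)+O(\varepsilon)$. The function $H'$ does not increase.
2. Follow $\dot x=G'(x)u$ with $u=-4e_2$ for unit time, reaching $(0,1,0)+O(\varepsilon)$. Here $\dot H'=u^\top h'=O(\varepsilon)$, because $h=0$.
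3. On the shell $K=\{|a|\le10,\ 1/2\le r\le3/2\}$, we have $\|f\|\ge1/2$. Thus $f'\ne0$ on $K$, and (1) implies $\partial H'\ne0$ on $K$. Follow
$$\dot x=f'(x)-\varepsilon\,\partial H'(x)/\|\partial H'(x)\|.$$
Then $\dot H'\le-\varepsilon\min_K\|\partial H'\|<0$, so the curve reaches the boundary of $K$ in finite time. Since $\dot r=r(1-r^2)+O(\varepsilon)$, it cannot reach $r=1/2$ or $r=3/2$. It therefore reaches a point $(10j,b,c)$ with $j=\pm1$.
4. Follow $\dot x=G'(x)u$ with $u=(0,5-b,-c)$ for unit time, and then $\dot x=f'(x)$ for time $7$. This reaches $t_j+O(\varepsilon)$ and increases $H'$ by at most $O(\varepsilon)$.

For large $C$, (13) now gives $\min(y_{-1},y_1)\le y_0+1$. At a max-gate, apply the same argument to $(-f',G',-h')$, which is port-Hamiltonian with Hamiltonian $-H'$. This gives $\max(y_{-1},y_1)\ge y_0-1$.

For every variable $v$ and clause $w$, we conclude that
$$\min(Y_v,Y_{\neg v})\le11,\qquad\max(Y_{l_1},Y_{l_2})\ge Y_w-11,\qquad\max(Y_w,Y_{l_3})\ge89.$$
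Every clause thus contains a literal of level at least $78$, and no two such literals are complementary. Making them all true satisfies $\mathcal F$. ∎

*Proof of Theorem 7.* Write the cube as $x_0+DX$, where $D=O(\ell)$. For $\theta>0$, consider the transformation
$$(f,G,h)\mapsto(\theta^2Df,\ \theta G,\ \theta^2Dh)(x_0+D\,\cdot).$$
It multiplies each of $J,R,G,H$ by $\theta$ and changes their argument, so both it and its inverse preserve the form (1). Let $\Sigma_{\mathcal F}$ be the image of $\Sigma$ for $\theta=1/(C_kD^k)$. For a sufficiently large constant $C_k$, Lemma 8 gives the first statement. Distances shrink by at most a polynomial factor, so Lemma 9 gives the second. ∎

Call an identification method *efficient* if, on any $N$ samples, it returns in polynomial time a port-Hamiltonian system whose maps $\hat f,\hat G,\hat h$ can be evaluated in polynomial time and have Lipschitz constants polynomial in $N$.

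**Corollary 10.** *Let $k\in\mathbb N$ and $\alpha>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method attains error $O(N^{-\alpha})$ with probability $2/3$ from the data (11), uniformly over port-Hamiltonian systems with $n=m=3$ and the derivative bounds of Theorem 7.*

*Proof.* Given $\mathcal F$, choose $N$ polynomial in $\ell$ so that the promised error is below $\ell^{-\gamma}/2$. Simulate the data from $\Sigma_{\mathcal F}$, to the precision that the method reads, and run the method. Evaluate $d(\hat\Sigma,\Sigma_{\mathcal F})$ to within $\ell^{-\gamma}/5$ on a grid of polynomial size, and accept if the result is below $3\ell^{-\gamma}/4$. By Theorem 7, this decides 3-SAT with bounded error. ∎

**Remark 2.** Every $\Sigma_{\mathcal F}$ has an explicit smooth storage function. Indeed, in the proof of Lemma 8, take all levels zero and any $\zeta$ satisfying (12). The hard task is therefore to choose a storage function that can serve as a Hamiltonian.

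## VII. Illustrative example

We return to the series circuit of [4], on the translated square $X=[-1/2,1/2]^2$. With charge $q$, flux $\phi$, current $i=\operatorname{artanh}\phi$ and resistance $R_0(i)=0.1+i^2$, it reads
$$\dot q=i,\qquad\dot\phi=-q-R_0(i)i+u,\qquad y=i,$$
and $\partial H=(q,i)$. If $u$ and $y$ vanish identically, then $q=\phi=0$. The linearization at the origin is minimal. By Proposition 1 and Theorem 4, an unstructured estimate with error $O(\delta)$ yields a port-Hamiltonian model with error $O(\delta)$, without knowledge of $J$ or $G$.

We can also find the exact order of accuracy for the energy. Let $V=\hat H-H$. Since $\partial\hat H$ is bounded, we have $|G^\top\partial\hat H-h|\le C\delta$ and $f^\top\partial\hat H\le C\delta$. It follows that
$$|\partial_\phi V|\le C\delta,\qquad i\,\partial_qV\le R_0(i)i^2+C\delta .$$
Thus $\partial_qV\le C\sqrt\delta$ on the line $i=\sqrt\delta$, and $\partial_qV\ge-C\sqrt\delta$ on the line $i=-\sqrt\delta$. Integrating along these lines and using the bound on $\partial_\phi V$ gives
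$$\max_XV-\min_XV\le C\sqrt\delta .$$

No procedure can guarantee a better order from a $\delta$-accurate estimate alone. Let $\gamma=\sqrt{0.4\,\delta}$, and consider the system with the same input map and
$$H'=H+\frac{\gamma q^2}{2},\qquad J'-R'=\begin{bmatrix}-\delta/(1+\gamma)&1\\-1/(1+\gamma)&-R_0(i)\end{bmatrix}.$$
We have $R'\ge0$ because $\gamma^2\le4\delta R_0(i)$. This system differs from the circuit only by a leakage term $-\delta q$ in $\dot q$, yet $H'-H$ varies by $\gamma/8$ on $X$. The dynamics are therefore recovered to order $\delta$, while the best possible order for the energy is $\sqrt\delta$. Algorithm 1 attains both.

## VIII. Conclusion

For the detectable systems in $\mathcal P(L)$, port-Hamiltonian structure costs only a constant factor in accuracy and can be imposed by linear programming. Without detectability, the same task is NP-hard in dimension three. The stored energy can be recovered precisely when the storage function is unique, although it may converge more slowly than the dynamics.

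These guarantees are asymptotic and concern fixed state dimension. The grid grows exponentially with $n$, and we have not tested the algorithm numerically. Adaptive grids and uniform bounds on the identified structure matrices are natural next steps.

## Appendix

### A. Smoothing and splines

Fix a smooth probability density $\mu$ supported in the interior of $X$. For $0<\sigma\le1$ and $x\in X$, define
$$V_\sigma(x)=\int V\big((1-\sigma)x+\sigma z\big)\mu(z)\,dz .$$

**Lemma A.1.** *Let $V$ be $L$-Lipschitz on $X$. Then $V_\sigma$ is smooth, $|V_\sigma-V|\le L\sigma$, $\|\partial V_\sigma\|_1\le L$, and $\partial V_\sigma$ is $(C/\sigma)$-Lipschitz. If $v$ and $b$ are Lipschitz and $v^\top\partial V\le b$ almost everywhere, then $v^\top\partial V_\sigma\le b+C\sigma$ on $X$. Here $C$ also depends on the bounds and Lipschitz constants of $v$ and $b$.*

*Proof.* The point $y=(1-\sigma)x+\sigma z$ lies in $X$ and satisfies $|y-x|\le\sigma$. Moreover,
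$$\partial V_\sigma(x)=(1-\sigma)\int\partial V(y)\,\sigma^{-n}\mu\Big(\frac{y-(1-\sigma)x}{\sigma}\Big)dy .$$
These facts give the first two bounds, and differentiating $\mu$ gives the third. For the last claim, integrate the inequality $v(x)^\top\partial V(y)\le b(x)+C\sigma$. ∎

**Lemma A.2.** *On $X$, we have $|\partial_i\partial_jH_c|\le|\Delta_i\Delta_jc|/\delta^2$. If $\partial V$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $X$, then there is $c$ with $|\Delta_i\Delta_jc|\le\Lambda\delta^2$ and $|\partial H_c-\partial V|\le C\Lambda\delta$ on $X$.*

*Proof.* Let $B_k$ be the centered B-spline of order $k$, so that $B=B_4$. Its integer translates are nonnegative and sum to one, and $B_k'(t)=B_{k-1}(t+\frac12)-B_{k-1}(t-\frac12)$ [21]. Let $x\in X$. Summation by parts shows that $\partial_iH_c(x)$ is a convex combination of the numbers $(\Delta_ic)_z/\delta$ with $|z-x|\le2\delta$. Likewise, $\partial_i\partial_jH_c(x)$ is a convex combination of the numbers $(\Delta_i\Delta_jc)_z/\delta^2$. Only differences within $Z^+$ occur, which proves the first claim.

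For the second, take $c_z=V\big((z+\delta\mathbf 1)/(1+2\delta)\big)$. By the mean value theorem, $|\Delta_i\Delta_jc|\le\Lambda\delta^2$, and each of the first differences above equals $\partial_iV(x)+O(\Lambda\delta)$ after division by $\delta$. ∎

### B. Proof of Proposition 1

Here, constants may depend on the system. After multiplying $J,R,G,H$ by a cutoff equal to one near $X$, we may assume that they have compact support in $\mathbb R^n$. Let $\Phi_t$ be the flow of $f$, and let $E=\{e\in X:f(e)=0,\ h(e)=0\}$.

*Condition (3).* Fix $e\in E$. Let $A_e$ and $C_e$ be the Jacobians of $f$ and $h$ at $e$, and write $\xi=x-e$. By A2, the kernels of $A_e$ and $C_e$ intersect trivially, so $|\xi|\le C(|f|+|h|)$ near $e$. In particular, $E$ is finite.

The function $f^\top\partial H\le0$ attains its maximum at $e$, so $A_e^\top\partial H(e)=0$. Also, $G(e)^\top\partial H(e)=h(e)=0$. Since zero is not an uncontrollable eigenvalue, $\partial H(e)=0$. Thus $|\partial H|\le C|\xi|$, which proves (3) near $E$. Elsewhere, (3) follows by compactness.

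*Condition (2) near $E$.* By A2, there is a matrix $K_e$ such that $A=A_e+K_eC_e$ has no imaginary eigenvalues. Split $\xi=\xi_s+\xi_u$ into its stable and unstable components. The Lyapunov equations on these two subspaces give norms for which the Lipschitz function $W_e=\|\xi_s\|_s-\|\xi_u\|_u$ satisfies $(A\xi)^\top\partial W_e\le-|\xi|$ almost everywhere. Since $f=A\xi-K_eh+o(|\xi|)$, we obtain
$$f^\top\partial W_e\le-\tfrac12|\xi|+C|h|$$
near $e$. We also have $|f|\le C|\xi|$. By scaling these functions and joining them with cutoffs, we obtain a Lipschitz function $W_0$ and an open set $U\supset E$ such that, almost everywhere,
$$f^\top\partial W_0+|f|\le\begin{cases}C|h|&\text{on }X\cap U,\\ C&\text{on }X\setminus U.\end{cases}$$

*Condition (2) on $X$.* Define the nonnegative functions
$$q=|h|-f^\top\partial H+\operatorname{dist}(\cdot,X),\qquad w_T(x)=\int_{-T}^Tq(\Phi_tx)\,dt .$$
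By A1, each $x\in X\setminus E$ has $w_T(x)>0$ for some $T$. Since $w_T$ is continuous and nondecreasing in $T$, compactness gives a single $T$ for which $w_T$ has a positive lower bound on $X\setminus U$. The function
$$W_1(x)=2TH(x)+\int_0^T(T-t)\big(q(\Phi_{-t}x)-q(\Phi_tx)\big)\,dt$$
is Lipschitz. Integration by parts shows that the integral has derivative $2Tq-w_T$ along the flow. Hence
$$f^\top\partial W_1=2T|h|-w_T$$
almost everywhere on $X$. For large $\lambda$ and $L$, the function $W=W_0+\lambda W_1$ satisfies (2). ∎

### C. Unstructured regression

The following is the classical bound of [17], adapted to the data (11).

**Lemma A.3.** *For large $N$ and every $\Sigma\in\mathcal P_s(L)$, piecewise polynomial least squares estimates $f,G,h$ with uniform error at most $Cr_N$, with probability at least $1-1/N$.*

*Proof.* Use the cubes of side $\tau$ from the proof of Theorem 5. On each cube, regress on the monomials of degree less than $s$ in the rescaled local coordinates, and on their products with the components of $u$. These features are bounded and have a fixed positive definite second-moment matrix.

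The quantity $N\tau^n$ grows at least as a positive power of $N$. By the Chernoff and Hoeffding inequalities, with probability at least $1-1/(2N)$, every cube contains at least $N\tau^n/2$ samples and has empirical second-moment matrix at least $I/C$.

Condition on such a design. The Taylor remainder changes each coefficient by at most $C\tau^s$. The noise adds a centered Gaussian variable of variance at most $C/(N\tau^n)$. By a union bound, all these variables are at most $C\sqrt{\log N/(N\tau^n)}$ in absolute value, with probability at least $1-1/(2N)$. Both contributions are $O(r_N)$. ∎

## References

[1] A. J. van der Schaft, *$L_2$-Gain and Passivity Techniques in Nonlinear Control*. Springer, 2017.

[2] K. Cherifi, V. Mehrmann, and K. Hariche, "Numerical methods to compute a minimal realization of a port-Hamiltonian system," arXiv:1903.07042, 2019.

[3] N. Gillis and P. Sharma, "Finding the nearest positive-real system," arXiv:1707.00530, 2017.

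[4] B. M. Shali and H. J. van Waarde, "Kernel-based identification of nonlinear port-Hamiltonian systems," arXiv:2606.12163, 2026.

[5] T. Beckers, J. Seidman, P. Perdikaris, and G. J. Pappas, "Gaussian process port-Hamiltonian systems: Bayesian learning with physics prior," in *Proc. IEEE Conference on Decision and Control*, 2022.

[6] S. A. Desai, M. Mattheakis, D. Sondak, P. Protopapas, and S. J. Roberts, "Port-Hamiltonian neural networks for learning explicit time-dependent dynamical systems," *Physical Review E*, vol. 104, 2021.

[7] J. Hu, J.-P. Ortega, and D. Yin, "A structure-preserving kernel method for learning Hamiltonian systems," arXiv:2403.10070, 2024.

[8] M. Vanelli, N. Monshizadeh, and J. M. Hendrickx, "Interpolation conditions for instant data consistency with port-Hamiltonian structure," arXiv:2608.31092, 2026.

[9] S. M. Khansari-Zadeh and A. Billard, "Learning control Lyapunov function to ensure stability of dynamical system-based robot reaching motions," *Robotics and Autonomous Systems*, vol. 62, 2014.

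[10] Y. Xu and S. Sivaranjani, "Learning dissipative neural dynamical systems," arXiv:2309.16032, 2023.

[11] G. Manek and J. Z. Kolter, "Learning stable deep dynamics models," in *Advances in Neural Information Processing Systems*, 2019.

[12] Y. Okamoto and R. Kojima, "Learning deep dissipative dynamics," arXiv:2408.11479, 2024.

[13] A. Karsai, T. Breiten, J. Ramme, and P. Schulze, "Passivity encoding representations of nonlinear systems," arXiv:2409.06256, 2024.

[14] R. I. McLachlan, G. R. W. Quispel, and N. Robidoux, "Geometric integration using discrete gradients," *Philosophical Transactions of the Royal Society A*, vol. 357, 1999.

[15] S. F. Marinósson, "Lyapunov function construction for ordinary differential equations with linear programming," *Dynamical Systems*, vol. 17, 2002.

[16] M. Malisoff and F. Mazenc, *Constructions of Strict Lyapunov Functions*. Springer, 2009.

[17] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, vol. 10, 1982.

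[18] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Systems & Control Letters*, vol. 29, 1997.

[19] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 36, 1991.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] C. de Boor, *A Practical Guide to Splines*, revised ed. Springer, 2001.
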